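# Sufficient Measurements for Gaussian States with Unknown Squeezing

Claude

*Autonomous unpublished manuscript*

## Abstract

For qudits with an unknown eigenbasis, and for thermal states with an unknown displacement, one fixed measurement followed by classical processing solves every minimax problem about the remaining parameters. We ask whether such a universal measurement exists for the symplectic spectrum of a $d$-mode Gaussian state, given $n$ copies, when the nuisance parameter is an arbitrary Gaussian unitary. The nuisance group is not amenable, so the Hunt–Stein theorem does not apply to it.

We determine the answer for all $n$ and $d$. For one mode, or for two copies, an invariant measurement is universal. For three copies of several modes, a universal measurement exists, but it cannot be invariant. For four or more copies of several modes, no universal measurement exists. The two negative statements already hold for tests between two values of a common temperature.

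When $n$ is proportional to $d$, invariance can cost a constant fraction of the error exponent. For well-separated temperatures, we construct a test whose type II error is smaller than that of every invariant test of the same level by a factor $e^{-cd^2}$, at every value of the nuisance parameter.

## 1 Introduction

The best measurement for a quantum decision problem usually depends on the loss. Symmetry can remove this dependence. Lahiry [1] calls a measurement *quantum-to-classically sufficient* within a class if a parameter-free randomization of its outcome reproduces the outcome law of any other member of the class. If the class also contains a minimax procedure for each loss, one can measure first and choose the statistical problem afterwards. We call a measurement with this last property *universal*.

Two universal measurements are identified in [1]. One is weak Schur sampling, for the spectrum of a qudit. The other is the total residual photon number, for the temperature of a displaced thermal state. Both are invariant under the nuisance group, which is compact in the first case and abelian in the second.

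A general Gaussian state combines the two examples. It has a spectrum of mean photon numbers, an unknown displacement and an unknown basis of normal modes. Its nuisance group also contains squeezing, which makes the group nonamenable. This leads to the question studied here:

> Is there a universal measurement for the symplectic spectrum of a Gaussian state, and if so, can it be chosen invariant?

### 1.1 Main contributions

Within the invariant class, a sufficient measurement always exists. It records the irreducible representation of $O(n-1)$, acting on the copies, and is the Gaussian counterpart of weak Schur sampling. What has to be decided is whether restricting to that class loses anything.

Our first contribution is the following classification, proved in Theorems 5.1–5.3.

| Modes and copies | Universal measurement |
|---|---|
| $d=1$, or $n=2$ | Exists and can be chosen invariant |
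| $d\ge2$ and $n=3$ | Exists, but cannot be invariant |
| $d\ge2$ and $n\ge4$ | Does not exist |

The measurements in the first two rows are explicit. For one mode, the observation is the sum of a negative binomial variable and an independent Bernoulli variable. For three copies, the invariant observation must be supplemented by one bit, the eigenvalue of a position-dependent reflection.

All three cases follow from an exact reduction to measurements on a Stiefel manifold. When the modes have a common temperature, the reduced experiment has no nuisance parameter. We show that its states fail to commute precisely in the third case.

Our second contribution measures the loss caused by invariance. For fixed $d$, the invariant measurement loses only a bounded number of copies' worth of Fisher information about a common temperature. For $n$ proportional to $d$, Theorem 6.1 exhibits testing problems in which it fails to attain the optimal error exponent.

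### 1.2 Relation to existing notions and literature

Quantum Hunt–Stein reductions for noncompact groups were developed by Bogomolov [2] and applied to Gaussian testing by Kumagai and Hayashi [3]. The closest result to ours is the reduction for an unknown displacement in [1, Section 6]. That paper also asks, in its discussion, when a greatest induced experiment cannot exist. These reductions average over the nuisance group and require it to be amenable.

Passing from a nonamenable group to a triangular subgroup is Stein's idea. It gives the classical examples of best invariant procedures that are not minimax [4, 5], and the constants $w_i$ below are those of the James–Stein covariance estimator. The third row of the table has no classical counterpart, since the full sample is always a universal observation in a classical experiment.

The decomposition under rotations of the copies is due to Kashiwara and Vergne [6]. Tsuda [7] used a squeezing-invariant observable to test a displacement. More recently, the duality has been used for Gaussian tomography [8] and for testing Gaussianity [9, 10]. We claim no novelty for the decomposition or for the associated label measurement. Our results concern its exact optimality among all measurements, which to our knowledge has not been determined before.

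The link between optimal binary tests and commutativity in Lemma 4.3 is a variant of results of Jenčová [11]. The concentration argument in Appendix A.2 adapts the method of Chatterjee [12] and its matrix version [13].

### Organization of the paper

Section 2 collects the background, and Section 3 treats invariant measurements. Section 4 gives the reduction for arbitrary measurements. Section 5 contains the classification and Section 6 the comparison of error exponents. The longer proofs are in the appendices.

### 1.3 Notation

Throughout, $n\ge2$, $m=n-1$ and $r=\min(m,d)$. For a mean photon number $N$ we write
$$q=\frac{N}{N+1},\qquad \gamma^2=N(N+1).$$
The law $\mathrm{NB}(k,q)$ has generating function $\{(1-q)/(1-qz)\}^k$. For matrices, $\|\cdot\|$ is the Frobenius norm. The vector of ones is $\mathbf 1$, and Haar measures on compact spaces have mass one. Positive constants $c,C$ may change between occurrences.

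## 2 Preliminaries

### 2.1 Gaussian states and relative modes

The thermal state $\phi_N=(1-q)\sum_kq^k|k\rangle\langle k|$ has position kernel
$$\phi_N(x,x')=(\pi v)^{-1/2}\exp\Big\{-\frac{x^2+x'^2}{2v}-\frac{\gamma^2(x-x')^2}{v}\Big\},\qquad v=2N+1.\tag{1}$$
By Williamson's theorem, each Gaussian state on $L^2(\mathbb R^d)$ has the form
$$\rho_{\mathbf N,U}=U(\phi_{N_1}\otimes\cdots\otimes\phi_{N_d})U^\dagger,\qquad N_1\ge\cdots\ge N_d\ge0.$$
Here $U$ is a Gaussian unitary, that is, a displacement times a metaplectic unitary. We observe $\rho_{\mathbf N,U}^{\otimes n}$. The spectrum $\mathbf N$ is the parameter of interest, and $U$ is the nuisance parameter. We speak of a *common temperature* when $\mathbf N=N\mathbf 1$ with $N>0$.

Apply to the copy index an orthogonal matrix with first row $n^{-1/2}\mathbf 1^\top$, as in [1, 3]. This identifies the $n$-copy space with
$$L^2(\mathbb R^d)\otimes L^2(\mathbb R^{m\times d}).\tag{2}$$
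Collective displacements act irreducibly on the first factor and trivially on the second. A metaplectic unitary acts as $U\otimes U^{\otimes m}$. The state is a product, and its second factor consists of $m$ centered copies.

### 2.2 Rotations of the copies

The group $O(m)$ acts on $X\in\mathbb R^{m\times d}$ by left multiplication. This action commutes with all $U^{\otimes n}$ and with all states of the model. We use two standard facts.

**(F1)** Under $O(m)$ and the metaplectic group,
$$L^2(\mathbb R^{m\times d})=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal D_\lambda,$$
where each of the families $\{\mathcal V_\lambda\}$ and $\{\mathcal D_\lambda\}$ consists of pairwise inequivalent irreducible representations [6].

**(F2)** If $m>2d$ or $d=1$, the polynomial ring $\mathbb C[X]$ is the tensor product of the harmonic polynomials and the polynomial ring in the algebraically independent entries $(X^\top X)_{ij}$, $i\le j$. The labels $\lambda$ are then partitions with at most $d$ parts. The harmonic polynomials of type $\lambda$ have degree $|\lambda|$ and form $\mathcal V_\lambda\otimes\mathcal U_\lambda$, where $\mathcal U_\lambda$ is the representation of $GL(d)$ with character $s_\lambda$ [6, 14].

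Let $\Pi_\lambda$ be the isotypic projections of $O(m)$. We call $\{\Pi_\lambda\}$ the *label measurement*.

### 2.3 Triangular coordinates

Gram–Schmidt orthogonalization writes almost every $X$ uniquely as $X=VT$. The frame $V$ belongs to the Stiefel manifold
$$\mathrm{St}=\{V\in\mathbb R^{m\times r}:V^\top V=I\}.$$
The factor $T$ belongs to the set $\mathcal T$ of upper triangular $r\times d$ matrices with positive diagonal. Lebesgue measure is proportional to $\prod_it_{ii}^{m-i}\,dT\,dV$. With this weight on $\mathcal T$,
$$L^2(\mathbb R^{m\times d})=L^2(\mathrm{St})\otimes L^2(\mathcal T).\tag{3}$$
We regard operators on $L^2(\mathrm{St})$ as operators on the $n$-copy space through (2) and (3). Each $\Pi_\lambda$ is such an operator, and has finite rank on $L^2(\mathrm{St})$.

If $X$ is standard Gaussian, Bartlett's decomposition states that $V$ is uniform and independent of $T$. The entries of $T$ are independent, with $t_{ii}^2\sim\chi^2_{m-i+1}$ and $t_{ij}\sim\mathcal N(0,1)$ for $i<j$. Expectations involving $T$ refer to this law.

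When necessary we add zero rows to $T$ so that it has $m$ rows. Put
$$W=TT^\top,\qquad w_i=\mathbb EW_{ii}=\begin{cases}m+d+1-2i,&i\le r,\\0,&i>r.\end{cases}$$
The rows of $T$ are independent and $W_{ii}\sim\chi^2_{w_i}$. Conditioning on the lower of two rows gives
$$\mathbb EW_{ij}^2=w_{\max(i,j)}+\delta_{ij}\,w_i(w_i+1).\tag{4}$$

## 3 Invariant measurements and universality

A *spectral decision problem* consists of a nonempty set $\mathsf K$ of spectra, a compact metric action space $\mathsf A$, and a loss $L(\mathbf N,a)\ge0$ that is continuous in $a$. For a POVM $D$ on $\mathsf A$, with outcome law $P^D_{\mathbf N,U}$, set
$$R(\mathbf N;D)=\sup_U\int L(\mathbf N,a)\,P^D_{\mathbf N,U}(da).$$
The minimax risk is $\inf_D\sup_{\mathbf N\in\mathsf K}R(\mathbf N;D)$.

**Definition 1 (Universal measurement).** A POVM $M$ is *universal* if, in every spectral decision problem, the minimax risk is unchanged when $D$ is restricted to classical post-processings of $M$. It is *universal for the pair* $(N_0,N_1)$ if this holds for all problems with $\mathsf K=\{N_0\mathbf 1,N_1\mathbf 1\}$ and $\mathsf A=\{0,1\}$.

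A POVM is *invariant* if its effects commute with $U^{\otimes n}$ for every Gaussian unitary $U$.

**Proposition 3.1 (Sufficiency in the invariant class).** *The label measurement is quantum-to-classically sufficient relative to the invariant POVMs. If $m>2d$ or $d=1$, its law is*
$$p_{\mathbf N}(\lambda)=\frac{\prod_i(1-q_i)^m}{\prod_{i\le j}(1-q_iq_j)}\,\dim(\mathcal V_\lambda)\,s_\lambda(q_1,\dots,q_d).\tag{5}$$

*Proof.* By (2), (F1) and Schur's lemma, an invariant effect has the form $I\otimes\bigoplus_\lambda M_\lambda(B)\otimes I$. Averaging it over $O(m)$ does not change its expectation in any state of the model. The average is $\sum_\lambda K(\lambda,B)\Pi_\lambda$, where $K(\lambda,B)=\operatorname{Tr}M_\lambda(B)/\dim\mathcal V_\lambda$ is a Markov kernel.

For (5), take $U=I$. In the Fock representation, the state of the relative modes multiplies a polynomial of degree $k_i$ in the $i$th column by $\prod_i(1-q_i)^mq_i^{k_i}$. Taking the trace over type $\lambda$ by means of (F2) gives the formula. ∎

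## 4 Decision-theoretic reduction

### 4.1 Reduction to the Stiefel manifold

Write $x\in\mathbb R^d$ as a row. Let $H$ be the group of Gaussian unitaries generated by the displacements and the maps
$$\psi(x)\mapsto e^{ixBx^\top}\psi(x),\qquad \psi(x)\mapsto|\det A|^{1/2}\psi(xA),$$
where $B$ is real symmetric and $A$ is invertible and upper triangular. This group is solvable. Let $H_+$ be the subgroup in which $A$ has positive diagonal.

Let $\mathcal B$ be the algebra of bounded operators on $L^2(\mathrm{St})$ that commute with the left action of $O(m)$ and with sign changes of the columns of $V$.

**Theorem 4.1 (Triangular reduction).** *For every POVM $D$ on a compact metric space $\mathsf A$, there is a POVM $\bar D$ with effects in $\mathcal B$ such that*
$$\sup_U\int h\,dP^{\bar D}_{\mathbf N,U}\le\sup_U\int h\,dP^{D}_{\mathbf N,U}\tag{6}$$
*for every spectrum $\mathbf N$ and every continuous real function $h$ on $\mathsf A$.*

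*Proof.* Identify POVMs with positive unital maps on $C(\mathsf A)$. They form a compact convex set under pointwise ultraweak convergence. Those satisfying (6) form a closed convex subset that contains $D$ and is stable under conjugation by $U^{\otimes n}$, $U\in H$. The Markov–Kakutani theorem, applied along the derived series of $H$, gives a fixed point in this subset. Let $\bar D$ be its average over $O(m)$. This averaging changes no outcome law.

It remains to identify the effects of $\bar D$. They commute with displacements, so they act trivially on the first factor of (2). On (3), the other generators of $H_+$ act only on $L^2(\mathcal T)$.

That action is irreducible. Indeed, $T^\top T$ determines $T$, so the multipliers $e^{i\operatorname{Tr}(BT^\top T)}$ generate $L^\infty(\mathcal T)$. An operator commuting with them is itself a multiplier. If it also commutes with the transitive action $T\mapsto TA$, it is constant.

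Hence the effects of $\bar D$ act on $L^2(\mathrm{St})$ alone. A diagonal sign matrix $A$ acts on (3) as a tensor product whose first factor changes the signs of the columns of $V$. The effects therefore lie in $\mathcal B$. ∎

### 4.2 The reduced experiment at a common temperature

**Proposition 4.2 (Reduced states).** *At a common temperature $N$, every POVM $D$ on $L^2(\mathrm{St})$ has outcome law $\operatorname{Tr}\{\sigma_ND(\cdot)\}$, whatever the value of $U$. The state $\sigma_N$ is faithful and has kernel*
$$\sigma_N(V,V')=\mathbb E\exp\{-\tfrac12\gamma^2\|(V-V')T\|^2\}.\tag{7}$$

*Proof.* By the Iwasawa decomposition, $U$ is, up to a phase, an element of $H_+$ times a passive unitary. Passive unitaries fix $\phi_N^{\otimes d}$, and $H_+$ commutes with $D$. We may thus take $U=I$.

Now $\sigma_N$ is the partial trace over $L^2(\mathcal T)$ of a faithful state, so it is faithful. Substituting $X=\sqrt{v/2}\,VT$ and $X'=\sqrt{v/2}\,V'T$ in the product of the kernels (1), and integrating over $T$, gives (7). ∎

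For $g\in O(m)$ define
$$f_N(g)=\mathbb E\exp\{-\tfrac12\gamma^2\|(I-g)T\|^2\}.\tag{8}$$
If $V,V'$ are the first $r$ columns of $g,g'$, then $\sigma_N(V,V')=f_N(g^\top g')$. Thus $\sigma_N$ is a convolution operator and commutes with each $\Pi_\lambda$.

Fix $N_0,N_1>0$. For $s>0$, let $E_s$ be the projection onto the positive spectral subspace of $\sigma_{N_1}-s\sigma_{N_0}$. Call $s$ *regular* if this operator is injective. Each block $\Pi_\lambda$ excludes only finitely many values, so all but countably many $s$ are regular.

The following lemma is proved in Appendix B.

**Lemma 4.3 (Necessary conditions).**

*(a) If some measurement is universal for $(N_0,N_1)$, then $\sigma_{N_0}$ and $\sigma_{N_1}$ commute.*

*(b) If some invariant measurement is universal for $(N_0,N_1)$, then $E_s$ is a sum of projections $\Pi_\lambda$ for every regular $s$.*

## 5 Existence of a universal measurement

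### 5.1 One mode or two copies

**Theorem 5.1.** *If $d=1$ or $n=2$, the label measurement is universal. For $n=2$ it is the swap test. For $d=1$ its outcome is an integer with law*
$$\mathrm{NB}(n-2,q)*\mathrm{Bernoulli}\Big(\frac N{2N+1}\Big).\tag{9}$$

*Proof.* Here $r=1$ and $\mathrm{St}=S^{m-1}$. The space $L^2(S^{m-1})$ is multiplicity-free under $O(m)$. Every POVM in $\mathcal B$ is therefore a post-processing of $\{\Pi_\lambda\}$, and Theorem 4.1 gives universality.

For $m=1$, the map $X\mapsto-X$ exchanges the two copies. For $d=1$, the dimensions of the spaces of spherical harmonics have generating function $(1+z)/(1-z)^{m-1}$. Hence (5) has generating function
$$\frac{1+qz}{1+q}\Big(\frac{1-q}{1-qz}\Big)^{m-1}.\qquad\blacksquare$$

When only the displacement is unknown, the sufficient observation has law $\mathrm{NB}(n-1,q)$ [1]. Unknown squeezing thus replaces exactly one geometric summand by its parity.

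### 5.2 Three copies

Let $n=3$ and $d\ge2$. The columns of $X$ are $d$ vectors in a plane. Let $\ell\in\mathbb Z$ be the angular momentum generating their simultaneous rotation. Define
$$(J\psi)(X)=\psi(R_XX),$$
where $R_X$ is the reflection in the line spanned by the first column of $X$. In triangular coordinates $J$ is induced by $V\mapsto V\operatorname{diag}(1,-1)$. It is therefore a self-adjoint unitary that commutes with $\ell$.

**Theorem 5.2.** *Let $n=3$ and $d\ge2$. The joint measurement of $|\ell|$ and $J$ is universal. At a common temperature, $\ell$ is distributed as the difference of two independent $\mathrm{NB}(d,q)$ variables, and*
$$\mathbb E_N\big[J\,\big|\,|\ell|=l\big]=\Big\{\mathbb E\binom{K+l+d-1}{d-1}\Big\}^{-1},\qquad K\sim\mathrm{NB}(d,q^2).\tag{10}$$
*For any distinct $N_0,N_1>0$, no invariant measurement is universal for $(N_0,N_1)$.*

*Proof.* We have $\mathrm{St}=O(2)$. As representations of $O(2)$, the two eigenspaces of $J$ are $L^2(S^1)$ and its twist by the determinant. The joint eigenspaces of $|\ell|$ and $J$ are consequently irreducible. Every element of $\mathcal B$ preserves them and is scalar on each. Universality follows from Theorem 4.1.

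For a rotation $g$ through the angle $\vartheta$, we have $\|(I-g)T\|^2=2(1-\cos\vartheta)\|T\|^2$. Hence $f_N(g)=b(\vartheta)^d$, where
$$b(\vartheta)=\frac1{1+2\gamma^2(1-\cos\vartheta)}=\frac{(1-q)^2}{|1-qe^{i\vartheta}|^2}=\frac{1-q}{1+q}\sum_{l\in\mathbb Z}q^{|l|}e^{il\vartheta}.$$
For a reflection $g=I-2uu^\top$ with $g_{11}=\cos\vartheta$, we have $\|(I-g)T\|^2=4|u^\top T|^2$. The first column of $T$ contributes $b(\vartheta)$ to (8). Each other column contributes $(1+4\gamma^2)^{-1/2}=(1-q)/(1+q)$. Taking traces against (7), we obtain
$$\mathbb E_Ne^{i\ell\vartheta}=b(\vartheta)^d,\qquad \mathbb E_NJe^{i\ell\vartheta}=\Big(\frac{1-q}{1+q}\Big)^d\sum_lq^{|l|}e^{il\vartheta}.$$
The first identity gives the law of $\ell$. In particular, for $l\ge0$,
$$P_N(\ell=l)=(1-q)^{2d}q^l\sum_{k\ge0}\binom{k+d-1}{d-1}\binom{k+l+d-1}{d-1}q^{2k}.$$
Dividing the two Fourier coefficients gives (10).

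Since $d\ge2$, the right side of (10) is strictly decreasing in $N$. The outcomes $(|\ell|,J)=(1,1)$ and $(1,-1)$ therefore have different likelihood ratios between $N_0$ and $N_1$. Both belong to the same label $\lambda$. For a regular $s$ between the two ratios, $E_s$ contains one outcome and excludes the other. Lemma 4.3(b) completes the proof. ∎

### 5.3 Four or more copies

**Theorem 5.3.** *Let $n\ge4$ and $d\ge2$. For Lebesgue-almost every $(N_0,N_1)\in(0,\infty)^2$, the states $\sigma_{N_0}$ and $\sigma_{N_1}$ do not commute, and no measurement is universal for this pair. In particular, there is no universal measurement.*

The proof, given in Appendix A.1, compares the low- and high-temperature behavior of (8) on tensors of degrees two and three.

In the terminology of [1], the theorem rules out any measurement class that both contains a sufficient measurement and preserves all spectral minimax risks. The invariant class has the first property and lacks the second. The class of POVMs in $\mathcal B$ has the second and lacks the first.

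## 6 Asymptotic cost of invariance

Assume a common temperature and $m>2d$. Formula (5) becomes
$$p_N(\lambda)=p_N(\varnothing)\,h_\lambda q^{|\lambda|},\qquad h_\lambda=\dim(\mathcal V_\lambda\otimes\mathcal U_\lambda).\tag{11}$$
By (F2),
$$|\lambda|+2K\sim\mathrm{NB}(md,q)\quad\text{for an independent }K\sim\mathrm{NB}\big(d(d+1)/2,\,q^2\big).\tag{12}$$
The Fisher information for $\log q$ in (11) is $\operatorname{Var}|\lambda|$. By (12), this equals the information in
$$n-1-\frac{2(d+1)N(N+1)}{(2N+1)^2}$$
copies with known $U$. For fixed $d$, at most $(d+3)/2$ copies' worth is lost.

We now let $d$ grow with $n$. Consider testing $N_0\mathbf 1$ against $N_1\mathbf 1$, with type I error at most $\alpha$ for every $U$. Let $\beta^{\mathrm{all}}$ be the smallest worst-case type II error over all tests, and $\beta^{\mathrm{inv}}$ the smallest over invariant tests.

**Theorem 6.1 (Gap in the error exponent).** *Fix $N_0>0$, $\alpha\in(0,1)$ and $\kappa>2$. There are $c>0$ and $N_*>N_0$ such that, for each $N_1\ge N_*$, all sufficiently large $d$, and all $n$ with $2d<n-1\le\kappa d$,*
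$$\beta^{\mathrm{all}}\le e^{-cd^2}\beta^{\mathrm{inv}},\qquad \beta^{\mathrm{inv}}\ge e^{-Cd^2},$$
*where $C$ does not depend on $n$ or $d$. The first bound is achieved by a test whose error probabilities do not depend on $U$.*

Thus the optimal exponent exceeds the invariant one by a factor of at least $1+c/C$. Since both tests have constant error probabilities along the nuisance orbit, the improvement persists under any bound on the squeezing. The proof is in Appendix A.2.

## 7 Discussion

For Gaussian nuisance parameters, sufficiency within the invariant class and optimality of that class are separate questions. The first always holds. The second holds for all losses only when the frame $V$ consists of a single vector. With two or more vectors, there are measurements that are unaffected by the nuisance parameter at a common temperature and are more informative than the label. From four copies onward, the optimal tests are incompatible.

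The same classification holds for centered Gaussian states, with $m=n$ in place of $m=n-1$. The proofs simply omit the first factor of (2).

Theorem 6.1 concerns well-separated temperatures. We do not know whether invariance also costs a constant factor in quadratic risk when $n$ is proportional to $d$. We have not considered optical implementations of the noninvariant measurements.

## Appendix A Proofs of the main theorems

### A.1 Proof of Theorem 5.3

Here $m\ge3$ and $d\ge2$ are fixed. By Lemma 4.3(a), it suffices to prove noncommutativity. Suppose that $\sigma_{N_0}$ and $\sigma_{N_1}$ commute for a set of pairs of positive measure.

**Low-temperature expansion.** Since $\frac12\|(I-g)T\|^2=\operatorname{Tr}W-\operatorname{Tr}(gW)$, rescaling $T$ in (8) gives
$$f_N(g)=(1+2\gamma^2)^{-md/2}\,\mathbb Ee^{z\operatorname{Tr}(gW)},\qquad z=\frac{\gamma^2}{1+2\gamma^2}.$$
The expectation is analytic for $|z|<1/2$. Our assumption therefore implies that all the $f_N$ commute under convolution. They then also commute with the functions
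$$a_k(g)=\mathbb E\{\operatorname{Tr}(gW)\}^k.$$
In every finite-dimensional representation $\pi$ of $O(m)$, the operators $\hat f_N=\int f_N(g)\pi(g)\,dg$ and $\hat a_k=\int a_k(g)\pi(g)\,dg$ consequently commute.

The functions $f_N$ and $a_k$ are invariant under transposition and under conjugation by diagonal sign matrices. They are also invariant under left and right multiplication by $O(m-r)$, acting on the last coordinates.

The traceless tensors of a fixed symmetry type in $(\mathbb R^m)^{\otimes k}$ form an isotypic component of $O(m)$, whose multiplicity space is irreducible under permutations of the factors. Since $W^{\otimes k}$ commutes with these permutations, Schur orthogonality gives, for $x,y$ in such a component,
$$\langle x,\hat a_ky\rangle=c\,\mathbb E\langle x,W^{\otimes k}y\rangle,\qquad c>0.\tag{13}$$

First take the representation $S\mapsto gSg^\top$ on traceless symmetric matrices. By the symmetries above, $\hat f_N$ and $\hat a_2$ preserve the diagonal matrices with diagonal in
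$$\mathcal S=\{x\in\mathbb R^m:\mathbf 1^\top x=0,\ x_{r+1}=\cdots=x_m\}.$$
By (13), $\hat a_2$ acts on $\mathcal S$ as a positive multiple of the compression $\mathsf M$ of the matrix (4). The operator $\hat f_N$ acts by the matrix with entries $\int f_Ng_{ij}^2\,dg$. Thus $\mathsf M$ commutes on $\mathcal S$ with the symmetric matrix
$$(\mathsf L_N)_{ij}=\int f_N(g)(\delta_{ij}-g_{ij}^2)\,dg,\qquad\text{which satisfies }\mathsf L_N\mathbf 1=0.$$

**High-temperature estimates.** Put $\varepsilon=1/\gamma$ and $p=\dim\mathrm{St}=\sum_{i\le r}(m-i)$. The following lemmas are proved in Appendix B.

**Lemma A.1.** *The following bounds hold for small $\varepsilon$.*

*(a) If $m>d\ge2$, then $(\mathsf L_N)_{ii}\le C\varepsilon^{p+3/2}$ for $i<d$, and $(\mathsf L_N)_{dd}\ge c\varepsilon^{p+1}$.*

*(b) If $3\le m\le d$, then*
$$\int f_N(g)\,|(I-g)e_1|^2\,\|I-g\|^{1/4}\,dg\le C\varepsilon^{p+9/4}.$$

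**Lemma A.2.** *Let $3\le m\le d$.*

*(a) The vector $e_1-\mathbf 1/m$ is cyclic for $\mathsf M$ on $\mathcal S$.*

*(b) For skew-symmetric $A$, let $\Phi(A)=\mathbb Ee^{-\|AT\|^2/2}$. If $\int\Phi(A)|Ae_1|^2\,dA$ is finite, then*
$$m\int\Phi(A)|Ae_1|^2\,dA<\int\Phi(A)\|A\|^2\,dA.$$

**Case $m>d$.** We have
$$\langle x,\mathsf L_Nx\rangle=\sum_{i<j}(x_i-x_j)^2\int f_Ng_{ij}^2\,dg.$$
For $x\in\mathcal S$, the terms with $i,j>d$ vanish. By Lemma A.1(a), the terms with $i<d$ are negligible compared with $(\mathsf L_N)_{dd}$. Hence, as $N\to\infty$,
$$\frac{\langle x,\mathsf L_Nx\rangle}{(\mathsf L_N)_{dd}}\longrightarrow(x_d-x_m)^2=\langle u,x\rangle^2,\qquad u=e_d-\frac1{m-d}\sum_{j>d}e_j\in\mathcal S.$$
It follows that $\mathsf M$ commutes with $uu^\top$, so $u$ is an eigenvector of $\mathsf M$.

The matrix (4) maps $u$ to
$$w_d\,(1,\dots,1,\ w_d+2,\ 0,\dots,0),$$
with $w_d+2$ in position $d$. This vector must equal $au+b\mathbf 1$ for some $a,b$. Since $d\ge2$, the first coordinate gives $b=w_d$. Coordinate $d$ gives $a=w_d(w_d+1)$, and the last coordinate gives $a=(m-d)w_d$. These are incompatible, because $w_d=m-d+1$.

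**Case $3\le m\le d$.** Fix $1<j<k\le m$. Consider the span of the six tensors obtained by permuting the factors of $e_1\otimes e_j\otimes e_k$. It is a joint eigenspace of the diagonal sign matrices, so $\hat f_N$ and $\hat a_3$ preserve it. Its elements are traceless.

On this space, $\hat f_N$ is a linear combination of the permutations $\tau$ of the labels $1,j,k$. The coefficient of $\tau$ is $\int f_N\prod_ig_{\tau(i)i}\,dg$. By invariance under transposition, the two 3-cycles have equal coefficients.

Restrict to the part of mixed symmetry. There the two 3-cycles sum to $-I$ and the three transpositions sum to zero. By (4) and the independence of the rows of $T$,
$$\mathbb EW_{1j}^2W_{kk}=\mathbb EW_{1k}^2W_{jj}=w_jw_k,\qquad \mathbb EW_{jk}^2W_{11}=w_1w_k.$$
Equation (13) now shows that $\hat a_3$ is a scalar plus a nonzero multiple of the transposition $(j\,k)$. Distinct transpositions do not commute in this representation. Commutation of $\hat f_N$ with $\hat a_3$ therefore forces the coefficients of $(1\,j)$ and $(1\,k)$ to agree:
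$$\int f_N\,g_{1j}g_{j1}g_{kk}\,dg=\int f_N\,g_{1k}g_{k1}g_{jj}\,dg.\tag{14}$$

Substitute $g=e^{\varepsilon A}$ near the identity. On bounded sets of skew-symmetric $A$, the measure $\varepsilon^{-p}f_N(g)\,dg$ has bounded density converging to $\Phi(A)$, for a suitable normalization of $dA$.

Both $|g_{1j}|$ and $|g_{j1}|$ are at most $|(I-g)e_1|$. By Lemma A.1(b), the region $\|I-g\|>R\varepsilon$ contributes at most $CR^{-1/4}$ to each of the following expressions, uniformly in $\varepsilon$. Consequently
$$\varepsilon^{-p-2}\int f_Ng_{1j}^2\,dg\to c_j,\qquad \varepsilon^{-p-2}\int f_Ng_{1j}g_{j1}g_{kk}\,dg\to-c_j,$$
where $c_j=\int\Phi(A)A_{1j}^2\,dA<\infty$. The same holds with $j$ and $k$ exchanged. By (14), the numbers $c_2,\dots,c_m$ have a common value $c_*$.

Let $u=e_1-\mathbf 1/m$. We have shown that $\varepsilon^{-p-2}\mathsf L_Nu\to mc_*u$. Since $\mathsf L_N$ commutes with $\mathsf M$, the same limit relation holds for each vector $\mathsf M^iu$. Lemma A.2(a) then gives $\varepsilon^{-p-2}\mathsf L_N\to mc_*I$ on $\mathcal S$.

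Finally, $\operatorname{Tr}\mathsf L_N=\int f_N\sum_{i\ne j}g_{ij}^2\,dg$. Fatou's lemma yields
$$\int\Phi(A)\|A\|^2\,dA\le m(m-1)c_*=m\int\Phi(A)|Ae_1|^2\,dA,$$
which contradicts Lemma A.2(b). ∎

### A.2 Proof of Theorem 6.1

Constants depend only on $N_0,\alpha,\kappa$ until $N_1$ is chosen. Write $\gamma^2=N_0(N_0+1)$, and use subscripts $0,1$ for the two hypotheses.

**Construction of the test.** The group $SO(d)$ acts on $\mathrm{St}$ from the right. For $G_{ab}=e_ae_b^\top-e_be_a^\top$, define
$$(K_{ab}\psi)(V)=-i\frac{d}{dt}\psi(Ve^{tG_{ab}})\Big|_{t=0}.$$
These operators are self-adjoint on each finite-dimensional block $\Pi_\lambda$. Put $\eta_a=(d+1-2a)/d$ and
$$C_{ab}=\tfrac12\sum_j(K_{aj}K_{bj}+K_{bj}K_{aj}),\qquad F=\sum_a\eta_aC_{aa},\qquad Q=\sum_{a,b}C_{ab}^2.$$
The array $(C_{ab})$ transforms as a symmetric tensor under $SO(d)$, so $Q$ commutes with this group. Hence $\lambda$, $Q$ and $F$ can be measured jointly.

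Let $s_\pm=\mathbb E_0|\lambda|\pm d^{3/2}$. For a constant $R$ chosen below, accept the null hypothesis when
$$|\lambda|\le s_+,\qquad Q\le Rd^5,\qquad F\ge\gamma^2d^3/4.\tag{15}$$
By Proposition 4.2, the error probabilities do not depend on $U$.

**The level.** By (12), $\mathbb E_0|\lambda|\le\kappa N_0d^2$ and $\operatorname{Var}_0|\lambda|\le Cd^2$. Thus $s_-\le|\lambda|\le s_+$ with probability tending to one.

By (7), $\sigma_0=\mathbb E|\psi\rangle\langle\psi|$, where
$$\psi(V)=\exp\{i\gamma\operatorname{Tr}(Z^\top VT)\}$$
and $Z$ is a standard Gaussian $m\times d$ matrix independent of $T$. Put $Y=\gamma TZ^\top V$ and $k=Y^\top-Y$. Differentiation gives
$$K_{ab}K_{a'b'}\psi=\{k_{ab}k_{a'b'}-i\operatorname{Tr}(YG_{ab}G_{a'b'})\}\psi.$$
Therefore
$$C_{ab}\psi=\{(kk^\top)_{ab}+i\xi_{ab}\}\psi,$$
where $\xi_{ab}$ is a real linear combination of entries of $Y$ whose coefficients have absolute sum at most $2d$.

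For each fixed $V$, the matrix $Z'=Z^\top V$ is standard Gaussian and independent of $T$. Thus $\mathbb EY_{ab}^2=\gamma^2w_a\le Cd$ and $\mathbb E\xi_{ab}^2\le Cd^3$. Since $T$ has the singular values of a Gaussian matrix, $\|T\|_{\mathrm{op}}/\sqrt d$ and $\|Z'\|_{\mathrm{op}}/\sqrt d$ have bounded moments of every fixed order. It follows that
$$\operatorname{Tr}(\sigma_0Q)=\mathbb E\|kk^\top\|^2+\sum_{a,b}\mathbb E\xi_{ab}^2\le Cd^5.$$

Let $\zeta=\sum_a\eta_a(kk^\top)_{aa}$. For $a\ne b$ we have $\mathbb Ek_{ab}^2=\gamma^2(w_a+w_b)$. Using $\sum_a\eta_a=0$, we find
$$\mathbb E\zeta=\gamma^2(d-2)\sum_a\eta_aw_a=\frac{\gamma^2(d-2)(d^2-1)}3.$$
The gradient of $\zeta$ with respect to $(T,Z')$ has squared norm at most
$$Cd\,\|k\|_{\mathrm{op}}^2\big(\|T\|_{\mathrm{op}}^2+\|Z'\|_{\mathrm{op}}^2\big).$$
The Gaussian Poincaré inequality applies, because each $t_{ii}$ is the norm of a Gaussian vector. It gives $\operatorname{Var}\zeta\le Cd^4$. Hence
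$$\operatorname{Tr}\{\sigma_0(F-\mathbb E\zeta)^2\}=\operatorname{Var}\zeta+\mathbb E\Big(\sum_a\eta_a\xi_{aa}\Big)^2\le Cd^5.$$
The third condition of (15) therefore fails with probability $O(1/d)$. Choose $R$ so that the second fails with probability at most $\alpha/2$. For large $d$, the test has level $\alpha$.

**The rank of the acceptance projection.** Let $\mathcal R\subset L^2(\mathrm{St})$ be the subspace defined by the first two conditions of (15). It is finite dimensional and invariant under $SO(d)$. The tensor transformation law gives $i[K_{ab},F]=\pm2(\eta_a-\eta_b)C_{ab}$, and hence
$$\Gamma:=\sum_{a<b}(i[K_{ab},F])^2\le8Q.$$
Applying the same law twice, and using $\sum_a\eta_a=0$, gives
$$\sum_{a<b}[K_{ab},[K_{ab},F]]=2dF.$$

Let $\Psi(t)=\operatorname{Tr}_{\mathcal R}e^{tF}$, and let $F_x$ denote the eigenvalues of $F$ on $\mathcal R$. In an eigenbasis, for $t\ge0$,
$$2d\,\Psi'(t)=\sum_{a<b}\sum_{x,y}|(K_{ab})_{xy}|^2(F_x-F_y)(e^{tF_x}-e^{tF_y})\le t\operatorname{Tr}_{\mathcal R}(\Gamma e^{tF})\le8Rd^5t\,\Psi(t).$$
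The first inequality bounds the logarithmic mean by the arithmetic mean. Integrating gives $\Psi(t)\le e^{2Rd^4t^2}\dim\mathcal R$. By Markov's inequality, the projection defined by (15) has rank at most
$$e^{-c_0d^2}\dim\mathcal R,\qquad c_0=\gamma^4/(128R).$$

On $\mathrm{St}$, every polynomial agrees with a harmonic one, by (F2). So $\Pi_\lambda$ has rank at most $h_\lambda$ on $L^2(\mathrm{St})$. By (11),
$$\dim\mathcal R\le\sum_{|\lambda|\le s_+}h_\lambda\le\frac{q_0^{-s_+}}{p_0(\varnothing)}.$$

**Comparison of the errors.** The kernel (7) is pointwise positive. Its row integrals all equal its eigenvalue on the constant functions, which is $p_N(\varnothing)$. Schur's test gives $\sigma_1\le p_1(\varnothing)I$. Therefore
$$\beta^{\mathrm{all}}\le e^{-c_0d^2}\,\frac{p_1(\varnothing)}{p_0(\varnothing)}\,q_0^{-s_+}.\tag{16}$$

By Proposition 3.1, an invariant test may be taken to be a randomized function of $\lambda$. Under the null hypothesis, and for large $d$, it accepts and has $|\lambda|\ge s_-$ with probability at least $(1-\alpha)/2$. For $q_1>q_0$, (11) gives
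$$\beta^{\mathrm{inv}}\ge\frac{1-\alpha}2\,\frac{p_1(\varnothing)}{p_0(\varnothing)}\Big(\frac{q_1}{q_0}\Big)^{s_-}.\tag{17}$$
Since $p_1(\varnothing)\ge(1-q_1)^{md}$, this is at least $e^{-Cd^2}$, with $C$ now depending also on $N_1$. Dividing (16) by (17) gives
$$\frac{\beta^{\mathrm{all}}}{\beta^{\mathrm{inv}}}\le\frac2{1-\alpha}\,e^{-c_0d^2}\,q_0^{-2d^{3/2}}\,q_1^{-\kappa N_0d^2}.$$
Choose $N_*>N_0$ so that $\kappa N_0\log(1/q_1)\le c_0/2$ whenever $N_1\ge N_*$. The theorem follows with $c=c_0/4$. ∎

## Appendix B Proofs of the technical lemmas

### Proof of Lemma 4.3

Regard $E_s$ as the effect for deciding $N_1$, and let $\alpha_s,\beta_s$ be its two error probabilities. Suppose that $s$ is regular and that an effect $E$ on $L^2(\mathrm{St})$ has errors at most $\alpha_s,\beta_s$. Then $E$ maximizes $\operatorname{Tr}\{(\sigma_{N_1}-s\sigma_{N_0})E\}$. The maximizer is unique, so $E=E_s$.

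Consider the loss
$$L(N_0\mathbf 1,a)=a+1-\alpha_s,\qquad L(N_1\mathbf 1,a)=(1-a)+1-\beta_s.$$
Its minimax risk is at most one. A measurement $M$ that is universal for the pair therefore has, for each $k$, a post-processing with worst-case errors at most $\alpha_s+1/k$ and $\beta_s+1/k$.

If $M$ is invariant, these tests can be replaced by effects $\sum_\lambda\delta_\lambda\Pi_\lambda$ with $\delta_\lambda\in[0,1]$. A subsequential limit has the same form and equals $E_s$. This proves (b).

For (a), take two regular values $s,s'$. Applying both post-processings to the outcome of $M$ gives POVMs on $\{0,1\}^2$. Pass to a limit point and apply Theorem 4.1. We obtain a POVM $\{D_{ab}\}$ on $L^2(\mathrm{St})$ whose marginals satisfy the two pairs of error bounds. The marginals are thus $E_s$ and $E_{s'}$. Since $D_{11}\le E_s$ and $D_{01}\le I-E_s$, the sum $E_{s'}=D_{11}+D_{01}$ commutes with $E_s$.

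Now work in one block $\Pi_\lambda$. The zeros of $\det(\sigma_{N_1}-s\sigma_{N_0})$ divide $(0,\infty)$ into finitely many intervals. On each interval $E_s$ is continuous, and all these projections commute, since regular values are dense. Commuting projections at operator distance less than one are equal. Hence $E_s$ is constant on each interval. It commutes with $\sigma_{N_1}-s\sigma_{N_0}$ throughout the interval, and so with both states.

On each joint eigenspace of these projections, $E_s$ equals $I$ for small $s$ and $0$ for large $s$. At a point $s_*$ where it changes from $I$ to $0$, the operator $\sigma_{N_1}-s_*\sigma_{N_0}$ is both nonnegative and nonpositive on that eigenspace. The two states are therefore proportional on every joint eigenspace, and they commute. ∎

### Proof of Lemma A.1

Let $s_1\ge\cdots\ge s_r$ be the singular values of $T$, with left singular vectors $u_i$. Then
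$$\|(I-g)T\|^2=\sum_is_i^2|gu_i-u_i|^2.$$
Under Haar measure, given $gu_1,\dots,gu_{i-1}$, the vector $gu_i$ is uniform on a sphere of dimension $m-i$. Integrating these vectors in reverse order gives, for $a\ge0$,
$$\int\|(I-g)T\|^ae^{-\|(I-g)T\|^2/(2\varepsilon^2)}\,dg\le C\varepsilon^{p+a}\prod_{i\le r}s_i^{-(m-i)}.$$

Put $\tau_j=t_{11}\cdots t_{jj}$ and $\Sigma_j=s_1\cdots s_j$, with $\tau_0=\Sigma_0=1$. Every $j\times j$ minor of $T$ is at most $\Sigma_j$ in absolute value. In particular, each ratio $\tau_j/\Sigma_j$ in
$$h(T):=\prod_{i\le r}\Big(\frac{t_{ii}}{s_i}\Big)^{m-i}=\Big(\frac{\tau_r}{\Sigma_r}\Big)^{m-r}\prod_{j<r}\frac{\tau_j}{\Sigma_j}$$
is at most one. Inserting the density of $T$ shows that, if $0\le\chi(g)\le b(T)\|(I-g)T\|^a$ for all $g,T$, then
$$\int f_N\chi\,dg\le C\varepsilon^{p+a}\int_{\mathcal T}b(T)h(T)e^{-\|T\|^2/2}\,dT.\tag{18}$$

*Part (a).* The leading $(d-1)\times(d-1)$ block of $T$ has smallest singular value at least $\tau_{d-1}/\Sigma_{d-2}$. For $i<d$, therefore,
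$$1-g_{ii}^2\le|(I-g)e_i|^{3/2}\le b(T)\|(I-g)T\|^{3/2},\qquad b=(\Sigma_{d-2}/\tau_{d-1})^{3/2}.$$
Two minors of $T$ give $\Sigma_{d-1}\ge\tau_{d-2}\max(|t_{d-1,d}|,t_{dd})$. Keeping only the factors $j=d-2,d-1$ in $h$, we obtain
$$bh\le\frac{\tau_{d-2}}{\Sigma_{d-1}}\Big(\frac{\Sigma_{d-2}}{\tau_{d-1}}\Big)^{1/2}\le|t_{d-1,d}|^{-1/2}\,\tau_d^{-1/2}\,\|T\|^{(d-2)/2}.$$
The integral in (18) is finite, which proves the upper bound.

For the lower bound, restrict to the set where $|ge_i-e_i|\le\varepsilon$ for all $i<d$. It has Haar measure at least $c\varepsilon^{p-(m-d)}$. On this set, $\|(I-g)T\|\le C\varepsilon\|T\|+2t_{dd}$, so
$$f_N(g)\ge c\,\mathbb P(t_{dd}\le\varepsilon,\ \|T\|\le1)\ge c\varepsilon^{m-d+1}.$$
Given the first $d-1$ columns, $ge_d$ is a uniform unit vector in a space of dimension at least two. The conditional mean of $1-g_{dd}^2$ is thus at least $1/2$. Multiplying the three bounds gives $(\mathsf L_N)_{dd}\ge c\varepsilon^{p+1}$.

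*Part (b).* Apply (18) with $a=9/4$ and $b=t_{11}^{-2}s_m^{-1/4}$. We have
$$s_1\ge|t_{12}t_{13}|^{1/2},\qquad \Sigma_2\ge t_{22}(t_{11}t_{33})^{1/2},\qquad s_m\ge\tau_m/\|T\|^{m-1}.$$
Keeping the factors $j=1,2$ in $h$ gives
$$bh\le|t_{12}t_{13}t_{11}t_{33}|^{-1/2}\,\tau_m^{-1/4}\,\|T\|^{(m-1)/4}.$$
Each coordinate has exponent at least $-3/4$, so the integral in (18) is finite. ∎

### Proof of Lemma A.2

*Part (a).* Since $\mathsf M$ is symmetric, it suffices to exclude an eigenvector $x\in\mathcal S$ with $x_1=0$. Let $\mu$ be its eigenvalue. Put $b_i=w_i(w_i+1)$ and $S_i=x_1+\cdots+x_i$. Subtracting consecutive coordinates of the eigenvalue equation, and using (4), gives
$$(\mu-b_{i+1})x_{i+1}=(\mu-b_i)x_i-2S_i.$$
Let $k\ge2$ be the first index with $x_k\ne0$, and normalize $x_k=1$. The equation for $i=k-1$ gives $\mu=b_k$. Summing the subsequent equations gives
$$(b_k-b_{k+j})x_{k+j}=-2(S_k+\cdots+S_{k+j-1}).$$
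Here $b_k-b_{k+j}=2j(w_k+w_{k+j}+1)>2jw_k$, and $j\le m-k<w_k$. Induction on $j$ yields
$$-1/w_k<x_{k+j}<0,\qquad 0<1-j/w_k\le S_{k+j}\le1.$$
Thus $S_m>0$, contradicting $\mathbf 1^\top x=0$.

*Part (b).* Fix $A$ and average over its conjugates $O^\top AO$, with $O$ uniform on $O(m)$. The matrix $X=OT$ is standard Gaussian, and $\Phi(O^\top AO)=\mathbb E[e^{-\|AX\|^2/2}\mid O]$. Under this weight, after normalization, $Oe_1$ has the law of $x/|x|$, where $x\sim\mathcal N(0,(I+A^\top A)^{-1})$.

Let $\mu_i$ be the eigenvalues of $A^\top A$. In its eigenbasis, the weighted mean of $|O^\top AOe_1|^2$ is $\sum_i\mu_i\pi_i$, where
$$\pi_i=\mathbb E\frac{x_i^2}{|x|^2}=\int_0^\infty\frac{\mathbb Ee^{-t|x|^2}}{1+\mu_i+2t}\,dt.$$
The $\pi_i$ sum to one, and $\mu_i>\mu_j$ implies $\pi_i<\pi_j$. Chebyshev's sum inequality gives $\sum_i\mu_i\pi_i<\|A\|^2/m$ unless $A^\top A$ is scalar. For $m\ge3$, the exceptional matrices form a null set. Integrating over $A$ proves the claim. ∎
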